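\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\SC}{\mathcal{S}(\mu,L)}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nn}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sharp tolerances and rates for alternating minimisation-gradient descent on the conditional-value-at-risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how inaccurate the gradients may be when the Conditional-Value-at-Risk (CVaR) is minimised by alternating an inexact quantile computation with an inexact gradient step. Ganesh and Nobile proved Q-linear convergence for a jointly $\mu$-strongly convex objective with $L$-Lipschitz gradient, provided that the root mean squared error is at most a fraction $\eta=O(\mu/L)$ of a lagged gradient norm. We show that the true threshold is $2\sqrt{\mu L}/(L+\mu)$. Every larger fraction can fail. Every smaller one gives Q-linear convergence for small steps, and for all steps up to $1/L$ when $L/\mu\ge300$. We also replace joint strong convexity, which no CVaR objective possesses, by a coupling condition that holds for the unsmoothed CVaR without any lower bound on the density. Finally, for the computable tolerance used in practice, we determine the exact region of convergence and the exact worst-case rate, which is attained by a CVaR problem.
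\end{abstract}

\noindent{\small\textbf{Keywords ---} CVaR, Optimisation Under Uncertainty, Inexact Gradient Descent, Adaptive Sampling, Worst-Case Analysis.}

\section{Introduction}

Risk-averse design seeks parameters for which a system with random inputs performs acceptably even in unfavourable scenarios. When the system is a differential model, the objective and its sensitivities must be estimated by sampling, for instance with the Multi-Level Monte Carlo (MLMC) method. The cost of such estimates grows at least like the inverse square of the tolerance. It therefore matters how loose a tolerance the optimisation algorithm can accept.

Let $Q(z,\omega)\in\R$ be a random Quantity of Interest (QoI) depending on a design $z\in\R^d$. By \cite{RU}, minimising its CVaR of significance $\tau\in(0,1)$, with a quadratic penalty of weight $\kappa>0$, amounts to minimising
\begin{equation}\label{eq:J}
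\J(\theta,z)=\theta+\frac{\E[(Q(z,\cdot)-\theta)^+]}{1-\tau}+\kappa\nn{z-z_{ref}}^2
\end{equation}
over $(\theta,z)\in\R\times\R^d$. The Alternating Minimisation-Gradient Descent (AMGD) algorithm \cite{BKUW,GN} minimises a random surrogate of $\J$ in $\theta$, and then takes an approximate gradient step of size $\alpha$ in $z$. As in the norm test of \cite{BCNW}, the error of the surrogate is kept below a fraction $\eta$ of a gradient norm.

Ganesh and Nobile \cite[Theorem 3.1]{GN} proved that AMGD converges Q-linearly if $\J$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $\alpha\le1/L$. The range of tolerances given in their proof is
\begin{equation}\label{eq:old}
\eta<\sqrt{1+\alpha\mu/\tilde L^2}-1\le\frac{\alpha\mu}{2},\qquad \tilde L=1+\sqrt{1-\alpha\mu}.
\end{equation}
This result has three limitations. The range shrinks in proportion to $\alpha\mu$. The derivative $\J_\theta$ of \eqref{eq:J} is bounded, so \eqref{eq:J} is never strongly convex on $\R\times\R^d$. Lastly, the tolerance involves an exact gradient, whereas the implemented method \cite[Algorithm 2]{GN} uses the previously computed one.

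Pieraccini and Vanzan \cite{PV} pointed out that joint strong convexity is too strong. For a smoothed CVaR, they interpret the alternating scheme as an adaptive sampling gradient method for the reduced objective $F(z)=\min_\theta\J(\theta,z)$, and apply known results for that method. We take the use of $F$ from them. However, $\J_z(\theta,z)$ generally differs from $\nabla F(z)$ when $\theta$ is inexact, and this discrepancy turns out to determine the admissible tolerance. Baumgarten et al.\ \cite{BGSV} proved linear convergence with MLMC gradients for the entropic risk, which involves no quantile, for fractions of order $\mu^2/L^2$. For plain gradient descent with errors relative to the \emph{current} gradient, the exact rate is known, and every $\eta<1$ is admissible on strongly convex functions \cite{dKGT,Gannot}. We shall see that this is false for AMGD.

We obtain three results. They are expressed through a constant $K$ that measures how an error in $\theta$ affects the gradient in $z$. For the unsmoothed CVaR, $K$ can be any bound on $\nn{Q_z}$.
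\begin{itemize}
\item Theorem~\ref{thm:main} proves Q-linear convergence whenever $\eta\sqrt{1+K^2}+\alpha L/2<1$. It needs no strong convexity in $\theta$ and covers both the theoretical and the computable tolerance.
\item Theorem~\ref{thm:sharp} identifies $2\sqrt{\mu L}/(L+\mu)$ as the threshold for $\eta$ under the hypotheses of \cite{GN}. For $\alpha=1/L$ and large $L/\mu$, this is about $16\sqrt{L/\mu}$ times the limit in \eqref{eq:old}.
\item Theorem~\ref{thm:exact} shows that the region above is exact for the computable tolerance, and gives the worst-case rate in closed form at every point of it.
\end{itemize}
Several ingredients come from earlier work. The number $2\sqrt{\mu L}/(L+\mu)$ is the constant of the Kantorovich inequality. It appears in \cite[Proposition 1.4]{Gannot} as a sufficient noise level for plain gradient descent with sector-bounded gradients and suitably small steps. Our first Lyapunov function and step size condition resemble those for the heavy-ball method \cite{OCBP,GFJ}. We also combine interpolation inequalities in the manner of \cite{THG}, and use the weighted off-by-one inequality of \cite{LRP}.

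Section~\ref{sec:form} states the assumptions and verifies them for the CVaR. Section~\ref{sec:alg} recalls the algorithm and presents the first two theorems. Section~\ref{sec:comp} treats the computable tolerance, and Section~\ref{sec:ex} gives the two examples that establish sharpness.

\section{Problem formulation}\label{sec:form}

We write $w=(\theta,z)$ and use Euclidean norms. We rely on two standard facts \cite[Theorems 2.1.5 and 2.1.12]{Nes}. First, for a differentiable $f$, being convex with $L$-Lipschitz gradient is equivalent to each of the following holding for all $x,y$:
\begin{gather}
0\le f(y)-f(x)-\ip{\nabla f(x),y-x}\le\tfrac L2\nn{y-x}^2,\label{eq:breg}\\
f(y)-f(x)-\ip{\nabla f(x),y-x}\ge\tfrac1{2L}\nn{\nabla f(y)-\nabla f(x)}^2.\label{eq:interp}
\end{gather}
Second, if such an $f$ is $\mu$-strongly convex, with $\mu=0$ allowed, then
\begin{equation}\label{eq:coco}
(L+\mu)\ip{\nabla f(y)-\nabla f(x),y-x}\ge\mu L\nn{y-x}^2+\nn{\nabla f(y)-\nabla f(x)}^2.
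\end{equation}

Let $\J:\R\times\R^d\to\R$ be any continuously differentiable function for which $F(z)=\min_\theta\J(\theta,z)$ is attained for every $z$.

\begin{assumption}\label{as:F}
$F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu\le L$. Its minimiser is denoted by $z^*$ and its minimum by $F^*$.
\end{assumption}
\begin{assumption}\label{as:K}
There is $K\ge0$ such that $\nn{\J_z(\theta,z)-\nabla F(z)}\le K|\J_\theta(\theta,z)|$ for all $(\theta,z)$.
\end{assumption}
\begin{assumption}\label{as:J}
$\J$ is convex with $L$-Lipschitz gradient.
\end{assumption}

Assumption~\ref{as:J} will not be needed for the computable tolerance. We now check all three assumptions, first in the setting of \cite{GN} and then for the CVaR.

\begin{lemma}\label{lem:red}
Suppose that, for all $w=(\theta,z)$ and $w'=(\theta',z')$,
\begin{equation}\label{eq:two}
\tfrac\mu2\nn{z'-z}^2\le\J(w')-\J(w)-\ip{\nabla\J(w),w'-w}\le\tfrac L2\nn{w'-w}^2.
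\end{equation}
Then Assumptions~\ref{as:F} and~\ref{as:J} hold, and $\nabla F(z)=\J_z(\bar\theta,z)$ for any minimiser $\bar\theta$ of $\J(\cdot,z)$.
\end{lemma}
\begin{proof}
Assumption~\ref{as:J} follows from \eqref{eq:breg}. Take $w=(\bar\theta,z)$, so that $\J_\theta(w)=0$. Minimising over $\theta'$ in the lower bound and choosing $\theta'=\bar\theta$ in the upper bound gives
\[
\tfrac\mu2\nn{z'-z}^2\le F(z')-F(z)-\ip{\J_z(\bar\theta,z),z'-z}\le\tfrac L2\nn{z'-z}^2.
\]
This identifies $\nabla F$ and, with \eqref{eq:breg}, proves Assumption~\ref{as:F}.
\end{proof}

Let $\SC$ denote the class considered in \cite{GN}, namely the jointly $\mu$-strongly convex functions with $L$-Lipschitz gradient.

\begin{proposition}\label{prop:S}
Every $\J\in\SC$ satisfies Assumptions~\ref{as:F}--\ref{as:J} with
\begin{equation}\label{eq:Kstar}
K=\frac{L-\mu}{2\sqrt{\mu L}},\qquad\text{for which}\qquad\frac1{\sqrt{1+K^2}}=\frac{2\sqrt{\mu L}}{L+\mu}=:\eta^*.
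\end{equation}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:red} applies. Put $s=\J_\theta(\theta,z)$ and $v=\J_z(\theta,z)-\nabla F(z)$. Then \eqref{eq:coco} at the points $(\theta,z)$ and $(\bar\theta,z)$ gives
\[
s^2+\nn v^2\le(L+\mu)s(\theta-\bar\theta)-\mu L(\theta-\bar\theta)^2\le\frac{(L+\mu)^2}{4\mu L}s^2=(1+K^2)s^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:cvar}
Suppose that each $Q(z,\cdot)$ is integrable and has a density bounded by $\bar p$. Suppose also that, almost surely, $Q(\cdot,\omega)$ is convex and differentiable, $\nn{Q_z}\le K$, and $Q_z(\cdot,\omega)$ is $\Lambda(\omega)$-Lipschitz, with $\E[\Lambda]<\infty$. Then \eqref{eq:J} satisfies Assumptions~\ref{as:F}--\ref{as:J} with this $K$ and
\[
\mu=2\kappa,\qquad L=2\kappa+\frac{\E[\Lambda]+2\bar p(1+K^2)}{1-\tau}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:cvar}. The QoI may be unbounded, its density may vanish at the quantile, and the minimiser in $\theta$ need not be unique.

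\section{Gradient based optimisation algorithm}\label{sec:alg}

We use the algorithm of \cite{GN} without modification. It starts from a deterministic design $z_0$. Iteration $j$ builds random approximations $\hat\J^j(\cdot,z_j)$ of $\J(\cdot,z_j)$ and $\widetilde\J^j_z(\cdot,z_j)$ of $\J_z(\cdot,z_j)$ on an interval $\Theta$, and sets
\begin{equation}\label{eq:amgd}
\theta_j\in\operatorname*{arg\,min}_{\theta\in\Theta}\hat\J^j(\theta,z_j),\qquad
u_j=\widetilde\J_z^j(\theta_j,z_j),\qquad z_{j+1}=z_j-\alpha u_j.
\end{equation}
As in \cite{GN}, $\hat\J^j$ is differentiable in $\theta$, and $\Theta$ may depend on $j$ and contains $\theta_j$ in its interior. Thus $\hat\J^j_\theta(\theta_j,z_j)=0$. The approximations may be biased. Writing $\E_j$ for the expectation conditional on iterations $0,\dots,j-1$, their mean squared error is
\[
\MSE_j=\E_j\Big[\sup_{\theta\in\Theta}|\hat\J^j_\theta-\J_\theta|^2(\theta,z_j)+\sum_{k=1}^d\sup_{\theta\in\Theta}|\widetilde\J^j_{z,k}-\J_{z,k}|^2(\theta,z_j)\Big].
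\]
We assume that $\MSE_0<\infty$ and that, for some $\eta>0$, one of the following rules holds for all $j\ge1$:
\begin{align}
\MSE_j&\le\eta^2\nn{\nabla\J(\theta_{j-1},z_j)}^2,\tag{T}\label{T}\\
\MSE_j&\le\eta^2\nn{u_{j-1}}^2.\tag{C}\label{C}
\end{align}
The theoretical rule \eqref{T} is the hypothesis of \cite[Theorem 3.1]{GN}. The computable rule \eqref{C} is the one in \cite[Algorithm 2]{GN}.

\subsection{Convergence analysis}

We introduce the notation
\begin{gather*}
G_j=\nabla\J(\theta_j,z_j),\qquad N_j=\nabla\J(\theta_j,z_{j+1}),\qquad D_j=(0,u_j),\qquad \err_j=D_j-G_j=(-s_j,e_j),\\
g_j=\nabla F(z_j),\qquad v_j=\J_z(\theta_j,z_j)-g_j.
\end{gather*}
Then $s_j=\J_\theta(\theta_j,z_j)$ and $u_j=g_j+v_j+e_j$. Let $\Gamma_j=N_j$ under \eqref{T} and $\Gamma_j=D_j$ under \eqref{C}. Since $\err_j$ is the gradient error at $\theta_j$, either rule gives
\begin{equation}\label{eq:budget}
\E_j\nn{\err_j}^2\le\eta^2\nn{\Gamma_{j-1}}^2.
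\end{equation}
Assumption~\ref{as:K} and the Cauchy--Schwarz inequality give, for real $c_1,c_2$,
\begin{equation}\label{eq:cs}
\nn{c_1v_j+c_2e_j}^2\le(c_1^2K^2+c_2^2)\nn{\err_j}^2.
\end{equation}
Throughout, we set
\[
M=\sqrt{1+K^2},\qquad\rho=\eta M,\qquad\delta=1-\frac{\alpha L}2-\rho.
\]
In proofs we drop the index $j$ and mark the index $j+1$ by a subscript $+$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:F} and~\ref{as:K} hold. Suppose that either \eqref{C} holds, or \eqref{T} and Assumption~\ref{as:J} hold. If $\delta>0$, then $W_j=F(z_j)-F^*+\frac{\alpha\rho}2\nn{\Gamma_{j-1}}^2$ satisfies
\[
\E_j[W_{j+1}]\le\xi\,W_j\quad(j\ge1),\qquad\xi=1-2\alpha\mu\delta\in(0,1).
\]
\end{theorem}
\begin{proof}
Put $\gamma=\alpha L/2$ and $\beta=1-\gamma=\rho+\delta$. Then $0<2\alpha\mu\delta\le4\gamma\delta<4\gamma\beta\le1$, so $\xi\in(0,1)$. By \eqref{eq:breg},
\begin{equation}\label{eq:desc}
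\frac{F(z_+)-F(z)}\alpha\le-\ip{g,u}+\gamma\nn u^2=-\beta\nn u^2+\ip{v+e,u}.
\end{equation}

We next bound the lagged gradient under Assumption~\ref{as:J}. Let $X=G-N$. Inequality \eqref{eq:coco} with $\mu=0$ gives $\nn X^2\le2\gamma\ip{X,D}$, that is, $\nn{X-\gamma D}\le\gamma\nn D$. Since $N=(\beta D-\err)-(X-\gamma D)$ and $\beta+\gamma=1$, convexity of the squared norm yields
\begin{equation}\label{eq:N}
\nn N^2\le\frac{\nn{\beta D-\err}^2}\beta+\gamma\nn D^2=\nn u^2-2\ip{u,e}+\frac{\nn\err^2}\beta.
\end{equation}

Let $\iota=1$ under \eqref{T} and $\iota=0$ under \eqref{C}, and put $a=1-2\delta$. From \eqref{eq:desc}, \eqref{eq:N} and $g=u-v-e$,
\begin{align*}
S&:=\frac{F(z_+)-F(z)}\alpha+\frac\rho2\nn\Gamma^2+\delta\nn g^2\\
&\le-\frac\rho2\nn u^2+\ip{av+(a-\iota\rho)e,u}+\delta\nn{v+e}^2+\frac{\iota\rho}{2\beta}\nn\err^2.
\end{align*}
Maximising the right-hand side over $u$ and applying \eqref{eq:cs}, we get
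\[
2\rho S\le\nn{av+(a-\iota\rho)e}^2+2\rho\delta\nn{v+e}^2+\frac{\iota\rho^2}\beta\nn\err^2\le(K^2A_0+A_\iota)\nn\err^2.
\]
Here, using $\rho=\beta-\delta$ and $a-\rho=\gamma-\delta$,
\begin{align*}
A_0&=a^2+2\rho\delta=1-4\gamma\delta-2\rho\delta,\\
A_1&=(a-\rho)^2+2\rho\delta+\rho^2/\beta=1-4\gamma\delta-\gamma(\beta^2-\delta^2)/\beta.
\end{align*}
Both are at most $1-4\gamma\delta\le\xi$. Hence $2\rho S\le\xi M^2\nn\err^2$, and \eqref{eq:budget} gives $\E_j[S]\le\frac{\xi\rho}2\nn{\Gamma_{j-1}}^2$. Finally, strong convexity implies $\nn g^2\ge2\mu(F(z)-F^*)$, so
\[
W_{j+1}=F(z)-F^*-\alpha\delta\nn g^2+\alpha S\le\xi(F(z)-F^*)+\alpha S.
\]
Taking $\E_j$ proves the claim.
\end{proof}

\paragraph{Remark 1.} The condition $\MSE_0<\infty$ gives $\E[W_1]<\infty$. Hence $\E\nn{z_j-z^*}^2$ and, by \eqref{eq:budget}, $\E[s_j^2]$ are $O(\xi^j)$. For the CVaR, the distribution function of $Q(z_j,\cdot)$ at $\theta_j$ equals $\tau+(1-\tau)s_j$. The quantile level therefore converges at the same rate, even when the quantile is not unique.

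\paragraph{Remark 2.} For $\J\in\SC$ and rule \eqref{T}, $W_j$ is equivalent to $\nn{z_j-z^*}^2+(\theta_{j-1}-\theta^*)^2$, where $(\theta^*,z^*)$ minimises $\J$, and hence to the error measure of \cite{GN}. For $\alpha\le1/L$, the theorem admits every $\eta<\eta^*/2$, which includes the range \eqref{eq:old}. Since $\alpha\mu M\le1$, we also have $\xi\le1-\alpha\mu+2\eta$, whereas the factor in \cite{GN} is at least $1-\alpha\mu+2\eta$.

\subsection{Largest admissible tolerance}

On $\SC$, Theorem~\ref{thm:main} admits any $\eta<\eta^*$ if the step is small enough. The next result shows that $\eta^*$ cannot be raised, and that ill-conditioned problems need no reduction of the step.

\begin{theorem}\label{thm:sharp}
Let $\chi=L/\mu>1$, let $K$ and $\eta^*$ be as in \eqref{eq:Kstar}, and consider rule \eqref{T}.
\begin{enumerate}
\item[(i)] Let $\chi\ge300$, $\eta<\eta^*$, $0<\alpha\le1/L$ and $\J\in\SC$. Then
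\[
U_j=\nn{z_j-z^*}^2+\frac{4(F(z_j)-F^*)}{K(L+\mu)}+\frac{2\alpha(1+1/K)}{L+\mu}\nn{N_{j-1}}^2
\]
satisfies $\E_j[U_{j+1}]\le\big(1-\frac{\alpha\mu}8(1-(\eta/\eta^*)^2)\big)U_j$ for all $j\ge1$.
\item[(ii)] If $\eta>\eta^*$, there is $\J\in\SC$ such that, for every sufficiently small $\alpha$, some run satisfying \eqref{T} does not converge.
\item[(iii)] If $\chi>2$ and $\eta\ge4\sqrt{2\chi}/(\chi-2)$, the conclusion of (ii) holds for every $0<\alpha\le1/L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is proved in Appendix~\ref{app:sharp}, and parts (ii) and (iii) in Section~\ref{sec:quad}.
\end{proof}

\paragraph{Remark 3.} The supremum of the fractions that are safe for all $\alpha\le1/L$ is thus exactly $\eta^*$ when $\chi\ge300$. For smaller $\chi$ we only show that it lies in $[\eta^*/2,\eta^*]$. The constant $300$ has not been optimised. By (iii), no single step size in $(0,1/L]$ tolerates more than $O(\chi^{-1/2})$.

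\section{Error control using the computed gradient}\label{sec:comp}

For rule \eqref{C}, the worst case can be determined completely. Define
\begin{equation}\label{eq:r}
R=\max\{|1-\rho-\alpha\mu|,\,|1-\rho-\alpha L|\},\qquad r=\frac{R+\sqrt{R^2+4\rho}}2.
\end{equation}
Then $r^2=Rr+\rho$. Consequently $r<1$ if and only if $R<1-\rho$, which is equivalent to $\delta>0$.

\begin{theorem}\label{thm:exact}
Let $0<\mu<L$ and $K\ge0$, and consider rule \eqref{C}.
\begin{enumerate}
\item[(i)] Let $\delta>0$ and let Assumptions~\ref{as:F} and~\ref{as:K} hold. Then $V_j$, defined in \eqref{eq:V}, is equivalent to $\nn{z_j-z^*}^2+\nn{z_j-z_{j-1}}^2$ and satisfies $\E_j[V_{j+1}]\le r^2V_j$ for all $j\ge1$.
\item[(ii)] If $\delta>0$, there are a CVaR objective \eqref{eq:J} satisfying these assumptions and a run satisfying \eqref{C} such that $\nn{z_j-z^*}=r^j\nn{z_0-z^*}>0$ for all $j$.
\item[(iii)] If $\delta\le0$, there are such an objective and a run satisfying \eqref{C} that does not converge.
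\end{enumerate}
\end{theorem}
\begin{proof}
Parts (ii) and (iii) are proved in Section~\ref{sec:lin}. For (i), associate with each design $z$ the vectors
\[
x=z-z^*,\qquad t=(1-\rho)x-\alpha\nabla F(z),\qquad p=Rx+t,\qquad q=Rx-t.
\]
The update reads $x_+-\rho x-t=-\alpha(v+e)$. By \eqref{eq:cs} and \eqref{eq:budget},
\begin{equation}\label{eq:eps}
\E_j\nn{x_+-\rho x-t}^2\le\alpha^2\rho^2\nn{u_{j-1}}^2=\rho^2\nn{x_j-x_{j-1}}^2.
\end{equation}

By the choice of $R$, the function $\psi(x)=\alpha(F(z^*+x)-F^*)-\frac12(1-\rho-R)\nn x^2$ satisfies \eqref{eq:breg} with constant $2R$. Its gradient is $q$. Put $H(x)=2R\psi(x)-\frac12\nn q^2$. For two points $x$ and $x'$, inequality \eqref{eq:interp} for $\psi$ becomes
\[
H(x')-H(x)\ge\ip{q,p'-p}.
\]
Taking $x=0$ shows that $H\ge0$. Taking the base point $x_+$ gives $H(x_+)-H(x)\le\ip{q_+,p_+-p}$ and $H(x_+)\le\ip{q_+,p_+}$. Adding these with weights $r^2$ and $1-r^2$ gives the off-by-one inequality of \cite{LRP}:
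\begin{equation}\label{eq:obo}
H(x_+)-r^2H(x)\le\ip{q_+,p_+-r^2p}.
\end{equation}

Now define
\begin{equation}\label{eq:V}
\begin{aligned}
B(x)&=(1-r)\nn t^2+\frac r2\nn q^2+\frac{\rho R(1-r^2)}r\nn x^2,\\
V_j&=H(x_j)+B(x_j)+\rho Rr\nn{x_j-x_{j-1}}^2.
\end{aligned}
\end{equation}
We have $R>0$ because $\mu<L$. Together with $\nn t\le R\nn x$ and $0\le H(x)\le2R^2\nn x^2$, this gives the stated equivalence, with constants depending only on $R$ and $\rho$. The main step is the identity
\begin{multline}\label{eq:id}
\ip{q_+,p_+-r^2p}+B(x_+)-r^2B(x)+\rho Rr\nn{x_+-x}^2\\
+\frac r2\nn{p_+-rp}^2+\frac{r(r-\rho)}\rho\nn{Rx_+-rt}^2=\frac{r^3R}\rho\nn{x_+-\rho x-t}^2.
\end{multline}
To verify it, expand the left-hand side in $x,t,x_+,t_+$. The terms containing $t_+$ cancel, since the coefficients of $\nn{t_+}^2$, $\ip{t_+,x_+}$ and $\ip{t_+,p}$ are $-1+(1-\frac r2)+\frac r2$, $-rR+rR$ and $r^2-r^2$. Using $r^2=Rr+\rho$, the remaining coefficients are
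\[
\begin{array}{ll}
\nn{x_+}^2:&R^2+\rho R/r+r^2R^2/\rho=r^3R/\rho,\\[2pt]
\nn{t}^2:&-r^2+r^4/\rho=r^3R/\rho,\\[2pt]
\nn{x}^2:&-\rho Rr(1-r^2)+\rho Rr=\rho r^3R,\\[2pt]
\ip{x_+,x}:&-2r^2R^2-2\rho Rr=-2r^3R,\\[2pt]
\ip{x_+,t}:&-2r^2R-2r^2R(r-\rho)/\rho=-2r^3R/\rho,\\[2pt]
\ip{x,t}:&r^3R+r^3R=2r^3R.
\end{array}
\]
These agree with the right-hand side of \eqref{eq:id}.

Since $r\ge\sqrt\rho\ge\rho$, the last two terms on the left of \eqref{eq:id} are non-negative. Dropping them and using \eqref{eq:obo} gives
\[
V_{j+1}\le r^2\big(H(x_j)+B(x_j)\big)+\frac{r^3R}\rho\nn{x_+-\rho x-t}^2.
\]
By \eqref{eq:eps}, the conditional expectation of the right-hand side is at most $r^2V_j$.
\end{proof}

\paragraph{Remark 4.} For fixed $\rho<1$, the rate $r$ is smallest at $\alpha=2(1-\rho)/(L+\mu)$, where $R=(1-\rho)(L-\mu)/(L+\mu)$. Here $\mu$ and $L$ refer only to the reduced objective $F$.

\paragraph{Remark 5.} The proof uses the surrogates only through \eqref{eq:eps}. Let $\sigma_\theta^2$ and $\sigma_z^2$ be the $\theta$- and $z$-contributions to $\MSE_j$. By Minkowski's inequality, it suffices that $K\sigma_\theta+\sigma_z\le\rho\nn{u_{j-1}}$, and $K$ may even depend on $z_j$. Only the distribution function thus needs the finer tolerance. The sensitivities may carry a fixed relative error, whatever the value of $K$.

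\section{Worst-case examples}\label{sec:ex}

Both examples have $d=1$ and use the deterministic surrogates
\[
\hat\J^j(\theta,z)=\J(\theta,z)-s_j\theta,\qquad\widetilde\J^j_z=\J_z+e_j,
\]
with prescribed numbers $s_j$ and $e_j$, on a sufficiently large interval $\Theta$. Then $\MSE_j=s_j^2+e_j^2$, and $\theta_j$ solves $\J_\theta(\theta_j,z_j)=s_j$.

\subsection{Quadratic objective}\label{sec:quad}

We prove Theorem~\ref{thm:sharp}(ii) and (iii). For $L'\in(\mu,L]$, set
\[
K'=\frac{L'-\mu}{2\sqrt{\mu L'}},\qquad a=\frac{2\mu L'}{\mu+L'},\qquad b=K'a,\qquad c=\mu+L'-a,
\]
and $\J(\theta,z)=\frac12a\theta^2+b\theta z+\frac12cz^2$. The Hessian has trace $\mu+L'$ and determinant $\mu L'$, so $\J\in\SC$. At $z_0=\alpha/2$ and $\theta_0=(1-\alpha c/2)/b$, we have
\[
\nabla\J(\theta_0,z_0)=(s,1),\qquad s=\frac{1-\alpha(\mu+L')/4}{K'}.
\]
Choose $s_j=(-1)^js$ and $e_j=0$. By induction, $u_j=(-1)^j$ and $(\theta_j,z_j)=(-1)^j(\theta_0,z_0)$, so the run does not converge. Moreover $N_j=(-1)^j(s-\alpha b,1-\alpha c)$. Rule \eqref{T} therefore holds exactly when
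\begin{equation}\label{eq:cycle}
s^2\le\eta^2\big((s-\alpha b)^2+(1-\alpha c)^2\big).
\end{equation}

For (ii), take $L'=L$. As $\alpha\to0$, the ratio of $s^2$ to the bracket tends to $1/(1+K^2)=(\eta^*)^2$, so \eqref{eq:cycle} holds for all small $\alpha$. For (iii), take $L'=L/2$. If $\alpha\le1/L$, then $1-\alpha c\ge1/2$ and $0<s\le1/K'$. Hence \eqref{eq:cycle} holds whenever $\eta\ge2/K'=4\sqrt{2\chi}/(\chi-2)$.\qed

\subsection{CVaR of a linear QoI}\label{sec:lin}

We prove Theorem~\ref{thm:exact}(ii) and (iii). Let $Q(z,\omega)=\zeta(\omega)+Kz$, with $\zeta$ uniform on $(0,1)$. For $h\in\{\mu,L\}$, take $\kappa=h/2$ and $z_{ref}=K/h$ in \eqref{eq:J}. Then
\[
F'(z)=hz,\qquad\J_z(\theta,z)=hz-K\J_\theta(\theta,z).
\]
Thus Assumptions~\ref{as:F} and~\ref{as:K} hold, with $z^*=0$. The surrogate has a unique minimiser whenever $-\tau/(1-\tau)<s_j<1$.

Let $\lambda\in[-1,1]$ solve $\lambda^2=(1-\rho-\alpha h)\lambda+\rho$. For $j\ge-1$, define $z_j=\lambda^jz_0$ and $u_j=(z_j-z_{j+1})/\alpha$. For $j\ge0$, choose
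\[
(s_j,e_j)=\frac{\eta\,u_{j-1}}M\,(K,-1).
\]
If $z_0\ne0$ is small, every $s_j$ lies in the required interval. Rule \eqref{C} holds with equality. The computed gradient is $hz_j-Ks_j+e_j=hz_j-\rho u_{j-1}$, which equals $u_j$ by the equation for $\lambda$. The sequence $z_j$ is therefore a run of \eqref{eq:amgd}.

If $\delta>0$, choose the $h$ that attains the maximum in \eqref{eq:r}. One root $\lambda$ then has modulus $r$, which proves (ii). If $\delta\le0$ and $\alpha L<2$, use the construction with $h=L$ and the fraction $\eta'=(1-\alpha L/2)/M\le\eta$. Then $\lambda=-1$ is a root. If $\alpha L\ge2$, exact surrogates with $h=L$ give $z_j=(1-\alpha L)^jz_0$. This proves (iii).\qed

\section{Conclusions}

The accuracy required by AMGD is governed by the coupling between the quantile and the design gradient. Measuring this coupling directly gives Q-linear convergence for the unsmoothed CVaR with inexact quantiles and biased gradients. In the jointly strongly convex setting, it raises the admissible fraction from order $\mu/L$ to the sharp value $2\sqrt{\mu L}/(L+\mu)$. For the computable tolerance, convergence is guaranteed exactly when $\eta\sqrt{1+K^2}+\alpha L/2<1$, with worst-case rate \eqref{eq:r}.

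We have not determined the exact rate under rule \eqref{T}, or its exact threshold at each individual step size. Our assumptions are global, as in \cite{GN}. The lower bounds concern all surrogates allowed by the tolerance rules, and a particular MLMC estimator may behave better.

\appendix
\section{Proof of Proposition~\ref{prop:cvar}}\label{app:cvar}

Fix $w$ and $w'$. Put $y=Q(z,\cdot)-\theta$ and $h=Q(z',\cdot)-\theta'-y$. Then $|h|\le m:=\sqrt{1+K^2}\,\nn{w'-w}$. Considering each sign of $y$ separately shows that
\[
0\le(y+h)^+-y^+-\ind_{y\ge0}\,h\le(m-|y|)^+.
\]
The density bound gives $\E[(m-|y|)^+]\le\bar pm^2$. Also, by \eqref{eq:breg},
\[
0\le h-\ip{Q_z(z,\cdot),z'-z}+(\theta'-\theta)\le\tfrac\Lambda2\nn{z'-z}^2.
\]
Multiply the second display by $\ind_{y\ge0}$, add it to the first, take expectations and divide by $1-\tau$. After including the penalty, we obtain \eqref{eq:two} with the stated $\mu$ and $L$, and with
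\[
\J_\theta=1-\frac{\E[\ind_{Q\ge\theta}]}{1-\tau},\qquad\J_z=\frac{\E[\ind_{Q\ge\theta}Q_z]}{1-\tau}+2\kappa(z-z_{ref}).
\]
In particular, $\J$ is convex and continuously differentiable with this gradient, which is also derived in \cite{GN}. At a $\tau$-quantile $\bar\theta$ we have $\J_\theta=0$, so the minimum in $\theta$ is attained and Lemma~\ref{lem:red} applies.

Finally, $I=\ind_{Q\ge\theta}-\ind_{Q\ge\bar\theta}$ has constant sign and mean $-(1-\tau)\J_\theta(\theta,z)$. Hence
\[
\nn{\J_z(\theta,z)-\nabla F(z)}=\frac{\nn{\E[IQ_z]}}{1-\tau}\le\frac{K\,\E|I|}{1-\tau}=K|\J_\theta(\theta,z)|,
\]
which is Assumption~\ref{as:K}.\qed

\section{Proof of Theorem~\ref{thm:sharp}(i)}\label{app:sharp}

Dividing $\J$ and its surrogates by $L$ and multiplying $\alpha$ by $L$ leaves the iterates, rule \eqref{T} and $U_j$ unchanged. After a translation, we may therefore assume that $L=1$, $\alpha\le1$, and that $\J$ has minimum $0$ at the origin. Put
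\[
\ell=1-\mu,\qquad k=\frac{2\alpha}{1+\mu},\qquad\nu=\frac{1-\rho^2}4,
\]
and note that $M^2=(1+\mu)^2/(4\mu)$ and $\rho=\eta/\eta^*<1$. We derive one inequality for the distance and one for the objective. Each has a remainder of indefinite sign, but a suitable combination of the remainders is non-positive.

\paragraph{Distance inequality.} The function $f=\J-\frac\mu2\nn\cdot^2$ is convex with $\ell$-Lipschitz gradient, and $f(0)=0$, $\nabla f(0)=0$. Let $w=(\theta_j,z_j)$ and $w'=w-\alpha D$, and set
\[
p=\nabla f(w),\quad p'=\nabla f(w'),\quad\Delta=p-p',\quad X=G-N=\Delta+\alpha\mu D,\quad Y=\alpha\ell D-\Delta=\alpha D-X.
\]
Three applications of \eqref{eq:interp} give
\[
\ip{p,w}-f(w)\ge\frac{\nn p^2}{2\ell},\qquad f(w)-f(w')\ge\alpha\ip{p',D}+\frac{\nn\Delta^2}{2\ell},\qquad f(w')\ge\frac{\nn{p'}^2}{2\ell}.
\]
Their sum, multiplied by $\ell$, is $\ell\ip{p,w}-\nn p^2\ge\ip{p',Y}$. Substituting $p=G-\mu w$ and $p'=p-\Delta$, this becomes
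\[
(1+\mu)\ip{G,w}\ge\mu\nn w^2+\nn G^2+\ip{G-\Delta-\mu w,Y}.
\]
Add $(1+\mu)\ip{\err,w}$ and complete the square with $Z=((1+\mu)\err-\mu Y)/(2\mu)$:
\[
(1+\mu)\ip{D,w}\ge\mu\nn{w+Z}^2-M^2\nn\err^2+\tfrac{1+\mu}2\ip{\err,Y}-\tfrac\mu4\nn Y^2+\nn G^2+\ip{G-\Delta,Y}.
\]
We now use $\nn z^2-\nn{z_+}^2=2\alpha\ip{D,w}-\alpha^2\nn D^2$ and $\nn G^2=\nn N^2+2\ip{G,X}-\nn X^2$. With $G=D-\err$, $\Delta=X-\alpha\mu D$ and $X+Y=\alpha D$, we obtain
\begin{equation}\label{eq:pre}
\frac{\nn z^2-\nn{z_+}^2}k-\nn N^2+M^2\nn\err^2\ge\mu\nn{w+Z}^2+T,
\end{equation}
where
\[
T=-\ip{\err,2X+\tfrac\ell2Y}+(1-\alpha)\ip{D,X}+\tfrac{\alpha\ell}2\nn D^2+\mu\big(\alpha\ip{D,Y}-\tfrac14\nn Y^2\big).
\]

Convexity and smoothness of $\J$ give $\ip{D,X}\ge0$ and $\nn X\le\alpha\nn D$. Hence $2X+\frac\ell2Y=(2-\frac\ell2)X+\frac{\alpha\ell}2D$ has norm at most $2\alpha\nn D$. Inequality \eqref{eq:coco} for $f$ gives $\ip{\Delta,Y}\ge0$, so $\nn Y^2\le\alpha\ell\ip{D,Y}\le\alpha\ip{D,Y}$. Therefore
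\[
T\ge-2\alpha\nn\err\nn D+\tfrac{\alpha\ell}2\nn D^2+\tfrac{3\mu}4\nn Y^2.
\]
Since $0<\nu<1$, we also have
\[
\mu\nn{w+Z}^2\ge\nu\mu\big(\tfrac12\nn w^2-\nn Z^2\big)\ge\tfrac{\nu\mu}2\nn z^2-2\nu M^2\nn\err^2-\tfrac\mu2\nn Y^2.
\]
Inserting both bounds into \eqref{eq:pre} gives
\begin{equation}\label{eq:I}
\frac{\nn{z_+}^2-\nn z^2}k+\nn N^2+\frac{\nu\mu}2\nn z^2\le(1+2\nu)M^2\nn\err^2+\alpha\Big(2\nn\err\nn D-\frac\ell2\nn D^2\Big).
\end{equation}

\paragraph{Objective inequality.} Add twice \eqref{eq:desc} to \eqref{eq:N}. Both hold with $\beta=1-\alpha/2$, whatever the sign of $\delta$. Using $1/\beta\le1+\alpha$ and $\nn v\le K\nn\err$, we get
\begin{align}
\frac2\alpha\big(F(z_+)-F(z)\big)+\nn N^2&\le-(1-\alpha)\nn D^2+2K\nn\err\nn D+(1+\alpha)\nn\err^2\nonumber\\
&\le M^2\nn\err^2+\alpha\big(2K\nn\err\nn D-(K^2-1)\nn\err^2\big).\label{eq:II}
\end{align}
In the last step we added $(1-\alpha)(\nn D-K\nn\err)^2\ge0$.

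\paragraph{Combination.} Add $1/K$ times \eqref{eq:II} to \eqref{eq:I}. The remainders sum to
\[
\alpha\Big(4\nn\err\nn D-\frac\ell2\nn D^2-\Big(K-\frac1K\Big)\nn\err^2\Big),
\]
which is non-positive if $\ell(K-1/K)\ge8$. This holds for $\chi\ge300$, since then $K\ge8.6$ and $\ell\ge0.99$.

Let $P(z)=\nn z^2/k+2F(z)/(\alpha K)$. As $F(z)\le\frac12\nn z^2$, we have $\alpha P(z)\le(\frac{1+\mu}2+\frac1K)\nn z^2\le\nn z^2$. The combined inequality therefore implies
\[
P(z_+)+\Big(1+\frac1K\Big)\nn N^2\le\Big(1-\frac{\nu\alpha\mu}2\Big)P(z)+\Big(1+\frac1K+2\nu\Big)M^2\nn\err^2.
\]
By \eqref{eq:budget}, the conditional expectation of the last term is at most $(1+\frac1K)(\rho^2+2\nu)\nn{N_{j-1}}^2$. Moreover $\rho^2+2\nu=1-2\nu\le1-\nu\alpha\mu/2$. Since $U_j=k\big(P(z_j)+(1+\frac1K)\nn{N_{j-1}}^2\big)$, we conclude that $\E_j[U_{j+1}]\le(1-\nu\alpha\mu/2)U_j$, as claimed.\qed

\end{document}
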